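\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\Fin}{F^{\mathrm{in}}}
\newcommand{\one}{\mathbf 1}

\title{A Non-Inductive Proof of the Sampling Theorem\\ for Generative Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the theorem of Bengio et al.\ (2021) on which GFlowNets rest: a policy that follows a conserved flow generates each object with probability proportional to its reward. The standard proofs establish a local relation and then carry it across the graph, by induction, by reversing trajectories, or by uniqueness of an invariant measure. We show that this second stage can be dropped. Weight the flow through each state by the probability of reaching a fixed target from that state, and add up the result in two ways. All but two terms cancel, and their equality is the theorem. We recover the full original statement, together with the guarantee for global minimizers of the training loss. The same calculation covers finite graphs with cycles, where it proves that the sampler terminates.
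\end{abstract}

\section{Introduction}

A GFlowNet \citep{bengio2021} builds an object one action at a time, choosing each action in proportion to a learned edge weight, called its flow. Training asks only that each state pass on as much flow as it receives. The sampling theorem says that this local condition fixes the output distribution, however many action sequences lead to each object.

The original proof is already short. It conditions on the \emph{last} action before a state is reached, which gives a recursion for the visiting probabilities. The normalized flow obeys the same recursion, and an induction over the graph shows that the two solutions coincide. Later proofs exchange this induction for a backward policy or for a theorem on recurrent Markov chains.

\textbf{Here we condition on the \emph{first} action instead, after which the theorem follows by cancelling equal terms in one finite sum.} Weighting particles by their hitting probabilities is a classical device, whose sources we discuss in Section~\ref{sec:related}. What this note contributes is its use to shorten the theory of GFlowNets:
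\begin{itemize}
\item We prove all three parts of the sampling theorem \citep[Proposition~2]{bengio2021} with no induction, ordering of states, backward policy or cited lemma.
\item We deduce the off-policy guarantee for global minimizers \citep[Proposition~3]{bengio2021}.
\item We show that the calculation still works on graphs with cycles, including graphs where the uniqueness statement behind the original proof is false.
\end{itemize}

\section{Deriving the sampling theorem with a first-step identity}

We use the setting and notation of \citet{bengio2021}. Their actions come from a finite alphabet and their episodes have bounded length, so the set $\cS$ of states is finite. An allowed action $a\in\cA(s)$ leads from $s$ to $T(s,a)$. The pairs $(s,a)$ are the edges of a directed acyclic graph, possibly with parallel edges. The root $s_0$ has no incoming edge, and every state can be reached from it. The states without allowed actions form the set $\cX$ of terminal states. The reward $R$ is positive on $\cX$ and zero elsewhere, and $Z=\sum_{x\in\cX}R(x)$.

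\subsection{Flow Networks}

Give each edge a flow $F(s,a)>0$, and define the flow leaving and entering a state by
\begin{equation}\label{eq:flows}
F(s)=R(s)+\sum_{a\in\cA(s)}F(s,a),
\qquad
\Fin(s')=\sum_{(s,a):\,T(s,a)=s'}F(s,a).
\end{equation}
The flow is \emph{consistent} if
\begin{equation}\label{eq:consistent}
\Fin(s')=F(s')\qquad\text{for every }s'\neq s_0 .
\end{equation}
Its policy takes action $a$ at state $s$ with probability $\pi(a|s)=F(s,a)/F(s)$, and stops at terminal states. We write $\pi(t)$ for the probability that the policy, started at $s_0$, visits the state $t$.

\begin{proposition}[Sampling theorem]\label{prop:main}
If $F$ is consistent, then\\
(a) $\pi(t)=F(t)/F(s_0)$ for every state $t$;\\
(b) $F(s_0)=Z$;\\
(c) $\pi(x)=R(x)/Z$ for every terminal state $x$.
\end{proposition}

\begin{proof}
Fix $t$, and let $h(s)$ be the probability that the policy visits $t$ when started at $s$. Conditioning on the first action gives
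\begin{equation}\label{eq:first}
h(s)=\one[s=t]+\sum_{a\in\cA(s)}\pi(a|s)\,h(T(s,a)),
\end{equation}
where the sum vanishes at $s=t$ because $t$ cannot be revisited. Multiply by $F(s)$, sum over $s$, and group the edges by their endpoint using \eqref{eq:consistent}:
\begin{equation}\label{eq:count}
\sum_{s}F(s)h(s)
\;=\;F(t)+\sum_{(s,a)}F(s,a)\,h(T(s,a))
\;=\;F(t)+\sum_{s'\neq s_0}F(s')h(s').
\end{equation}
Cancelling leaves $F(s_0)h(s_0)=F(t)$, which is (a). For a terminal state this reads $F(s_0)\pi(x)=R(x)$. Each episode ends in exactly one terminal state, so summing over $x$ gives (b), and (c) follows.
\end{proof}

The calculation can also be told in words. Put a mass $F(s)$ of walkers on every state $s$, and let them all take one step, with those on terminal states leaving the graph. By consistency, the population is now exactly as before, except that the root is empty. Consider the expected number of visits that the population has yet to pay to $t$, counting those in progress. It has dropped by $F(t)$, because that many visits have just ended. It has also dropped by $F(s_0)\pi(t)$, because the only net change is the loss of the walkers at the root.

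\subsection{Objective Functions}

We now pass from consistent flows to trained ones. Let $F_\theta$ be a parametrized family of positive edge flows, with policies $\pi_\theta$. A \emph{complete trajectory} is a path from $s_0$ to a terminal state. Call a loss $L_\theta(\tau)\geq0$ \emph{faithful} if it vanishes on all complete trajectories $\tau$ exactly when $F_\theta$ is consistent. The two objectives of \citet{bengio2021} have the form
\begin{equation}\label{eq:loss}
L_\theta(\tau)=\sum_{s\in\tau,\ s\neq s_0}\Bigl(g\bigl(\Fin_\theta(s)\bigr)-g\bigl(F_\theta(s)\bigr)\Bigr)^2,
\end{equation}
with $g(u)=u$ or $g(u)=\log(\epsilon+u)$ for some $\epsilon\geq0$.

\begin{proposition}[Off-policy training]\label{prop:loss}
Both losses \eqref{eq:loss} are faithful. Let $L$ be any faithful loss, let the distribution $P$ give positive probability to every complete trajectory, and suppose that some $F_\theta$ is consistent. Then for every global minimizer $\theta^*$ of $\mathbb E_{\tau\sim P}[L_\theta(\tau)]$, the loss $L_{\theta^*}$ vanishes on all complete trajectories, $F_{\theta^*}$ is consistent, and
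\[
\pi_{\theta^*}(x)=R(x)/Z\qquad\text{for every }x\in\cX .
\]
\end{proposition}

Appendix~\ref{app:proofs} gives the short deduction, which follows the original one. Since edge flows are positive, our condition on $P$ is the original condition that $P$ have the support of the optimal policy.

Our statement makes two points of the original explicit. First, the loss must detect inconsistent flows, or the zero loss would be a counterexample. Second, the conclusion written there as $F_{\theta^*}=F^*$ means that $F_{\theta^*}$ is \emph{some} consistent flow. The appendix of that paper observes that there can be infinitely many.

\section{Related Work}\label{sec:related}

Table~\ref{tab:compare} compares our proof with the three standard routes from consistency to the sampling theorem.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Route & Local relation & Global step\\
\midrule
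Induction & last-step recursion & induction along an ordering of the states\\
Backward policy & detailed balance & telescope each path; show reversed paths have mass $1$\\
Recurrent chain & invariance of $F$ & uniqueness theorem for invariant measures\\
This note & first-step equation \eqref{eq:first} & add the equations and cancel\\
\bottomrule
\end{tabular}
\caption{How each proof gets from local conservation to the law of the output.}
\label{tab:compare}
\end{table}

\citet{bengio2021} use the recursion $\pi(s')=\sum_{T(s,a)=s'}\pi(s)\pi(a|s)$. This recursion and \eqref{eq:first} are equally elementary, since each splits a sum over paths according to one end edge. Their induction then identifies two solutions of the recursion, and our proof has no such step. Unrolling the recursion into a series is a variant of their argument, with induction on the path length and a remainder that must be shown to vanish. Random paths that follow an acyclic flow also appear, before GFlowNets, in \citet[Chapter~3]{lyons2016}.

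The backward-policy route \citep{bengio2023,whitammer2022} ends with a one-line summation over trajectories; see \citet[Appendix~D.1]{dallantonia2026} for a recent account. That line takes trajectory balance and the normalization of reversed paths as hypotheses. To reach it from \eqref{eq:consistent}, one has to construct a second policy, telescope a product along each trajectory, and check that the reversed walk ends at the root. \citet{deleu2023} instead close the graph into a recurrent Markov chain and invoke the uniqueness of its invariant measure.

\citet{brunswic2024} extended the theorem to measurable spaces with cycles, and \citet{brunswic2026} reports a formal verification of that extension. \citet{morozov2025} give a simpler theory for finite graphs. They first prove an absorption lemma, and then relate backward policies, expected visit counts and forward policies.

The idea closest to ours comes from outside this literature. The probabilistic abacus of \citet{engel1975,engel1976} computes absorption probabilities by moving chips until the interior configuration recurs. In that picture, a consistent flow is an interior configuration that recurs after a single simultaneous step. Giving each chip its hitting probability as a weight, and tracking the total weight, is the method used for rotor walks by \citet{holroyd2010}; see also \citet{holroyd2008}. In reinforcement learning, the same cancellation between an occupancy measure and a Bellman equation underlies the performance difference lemma \citep{kakade2002} and DualDICE \citep{nachum2019}. Equation~\eqref{eq:count} is an instance of this known duality.

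\section{Flow Networks with Cycles}\label{sec:cycles}

To confirm that no induction is concealed in our proof, we run it on graphs whose states admit no topological order. We keep a finite graph whose root has no incoming edge. We now allow cycles, and we assume nothing about which states can reach which. The conclusion for terminal states is due to \citet{brunswic2024}.

\begin{proposition}\label{prop:cycles}
Let $F$ be consistent on such a graph, and let $q(t)$ be the probability that the policy, started at $t$, returns to $t$. Then $F(s_0)=Z$ and
\[
\pi(t)=\bigl(1-q(t)\bigr)F(t)/Z\qquad\text{for every state }t .
\]
In particular, $\pi(x)=R(x)/Z$ for $x\in\cX$, and the policy started at $s_0$ terminates almost surely.
\end{proposition}

\begin{proof}
At $s=t$ the sum in \eqref{eq:first} now equals $q(t)$, so \eqref{eq:first} holds with $(1-q(t))\one[s=t]$ in place of $\one[s=t]$. The calculation \eqref{eq:count} then gives $F(s_0)\pi(t)=(1-q(t))F(t)$. By \eqref{eq:flows} and \eqref{eq:consistent},
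\[
\sum_sF(s)=Z+\sum_{(s,a)}F(s,a)=Z+\sum_{s'\neq s_0}F(s'),
\]
so $Z=F(s_0)>0$. A terminal state has $q(x)=0$, hence $\pi(x)=R(x)/Z$. These are probabilities of disjoint events, and they sum to $1$.
\end{proof}

For example, take an edge $s_0\to x$ with flow $R(x)=1$, together with a separate cycle $u\to v\to u$ carrying flow $c$. Every $c>0$ gives a consistent flow, and all of them have the same policy. The last-step recursion therefore has infinitely many solutions equal to $1$ at the root. The chain obtained by sending $x$ back to $s_0$ also has invariant measures that are not proportional. Our calculation applies to this graph as it stands, so it relies on neither uniqueness statement.

\section{Discussion \& Limitations}

The sampling theorem is the sum of the first-step equations, weighted by the flow. Acyclicity serves only to say that no state is visited twice and that episodes end. For the law of the output, Section~\ref{sec:cycles} shows that it can be dropped altogether.

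\textbf{Limitations.} The original proof is brief, so on acyclic graphs the saving is modest in length: one of its two stages is replaced by a cancellation. The saving is larger with cycles, where no absorption lemma is needed. We claim neither the theorems nor the duality as new. We are not aware of this proof in the GFlowNet literature, but so elementary a calculation may have been noticed before, and we have not compared it line by line with the measure-theoretic proofs. The cancellation needs $\sum_sF(s)h(s)$ to be finite, which is automatic in the original setting but not on infinite graphs. Finally, Proposition~\ref{prop:loss} describes global minimizers and does not say that training finds one.

\appendix
\section{Appendix}

\subsection{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Both choices of $g$ are injective on $(0,\infty)$. Hence \eqref{eq:loss} vanishes exactly when \eqref{eq:consistent} holds at each non-root state of $\tau$. Every state lies on a complete trajectory, obtained by reaching it from the root and continuing until no action is allowed. So both losses are faithful.

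Now let $L$ be faithful. A consistent member of the family has expected loss $0$, so $\sum_\tau P(\tau)L_{\theta^*}(\tau)=0$. The losses are nonnegative and the weights are positive, so $L_{\theta^*}(\tau)=0$ for every complete trajectory. By faithfulness $F_{\theta^*}$ is consistent, and Proposition~\ref{prop:main}(c) gives $\pi_{\theta^*}(x)=R(x)/Z$.
\end{proof}

\subsection{Matrix form of the argument}

Matrix notation shows why the first step is more convenient than the last. On an acyclic graph, let $Q(s,s')$ be the probability of stepping from $s$ to $s'$, with zero rows at terminal states. Let $N(s,t)$ be the probability of visiting $t$ from $s$. Treat the state flow $F$ and the indicator $e$ of the root as row vectors, so that the visiting probabilities form the vector $\pi=eN$. Consistency says that $F(I-Q)=F(s_0)\,e$.

The last-step recursion says that $\pi(I-Q)=e$. To conclude from it, one must still show that multiplication by $I-Q$ is injective, which is what the induction does. The first-step equation says that $(I-Q)N=I$, and then associativity is enough:
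\[
F=F\bigl[(I-Q)N\bigr]=\bigl[F(I-Q)\bigr]N=F(s_0)\,\pi .
\]

\end{document}
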